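\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\poly}{\operatorname{poly}}

\title{Exact SHAP values in sublinear time via low-order marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP values explain a prediction by comparing the explained instance with a background dataset. For a predictor with $n$ binary features and $k$ Fourier coefficients, Gorji, Amrollahi and Krause compute them exactly with $\Theta(nNk)$ operations per instance, where $N$ is the size of the background. Known methods that avoid this scan pay exponentially in the degree $d$, and lose their advantage once $d$ is a large enough multiple of $\log N$. We give a deterministic two-stage algorithm that beats the scan by a polynomial factor at \emph{every} logarithmic degree. For $d\le c\log N$ and any fixed $\eta>0$, the first stage indexes the background in time $O(kN^{1+\eta})$. The second stage returns the exact SHAP vector of any instance in worst-case time $O(n)+kN^{1-1/O(c\log^2c)}$. The same bounds hold for Fourier representations over bounded alphabets, for tree ensembles with continuous features, and for Shapley interactions of fixed order. Our main tool is a data structure that counts the stored points at each Hamming distance from a query in sublinear time. We also show that a saving independent of $c$ would refute the Orthogonal Vectors conjecture.
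\end{abstract}

\section{Introduction}

SHAP values \citep{lundberg2017} are a standard way of attributing the output of a model to its input features. In their interventional form, a feature is removed by replacing it with values from a \emph{background dataset} $\D$. The attribution therefore depends on $\D$, and replacing a large background by a small sample can change it considerably \citep{uribarri2026}. We study exact computation when $N=|\D|$ is large and the instances to be explained arrive one at a time.

Two approaches are in use. The first \emph{scans} the background. The main theorem of \citet{gorji2025} gives a closed form for the SHAP values of a $k$-sparse function on $\{0,1\}^n$, which is evaluated with $\Theta(nNk)$ operations for each instance. The second \emph{tabulates}. \textsc{PLTreeShap} \citep{zern2023}, \textsc{Woodelf} \citep{nadel2026} and \textsc{WoodelfHD} \citep{wettenstein2026} aggregate the background once, after which an explanation takes time independent of $N$. The best of these spends at least $2^d$ time on a leaf that involves $d$ features, and the same idea applies to a Fourier term of degree $d$.

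The natural scale for $d$ is thus $\log N$, which is also the least depth at which a tree can separate $N$ points. Write $d=c\log N$. Up to lower-order factors, explaining $N$ instances costs $kN^2$ by scanning and $kN^c$ by tabulating. Sparse factorizations of the table give $kN^{1+\gamma c}$ for a constant $\gamma>0$ (Appendix~\ref{app:related}). For large $c$, none of these beats the scan.

\textbf{Our contributions:}
We show that the scan can be beaten for every constant $c$, after nearly linear preprocessing. The cost per instance drops from $\Theta(nNk)$ to $O(n+kN^{1-\delta})$ with $\delta=1/O(c\log^2c)$ (Theorem~\ref{thm:main}). The algorithm is exact and deterministic, and it assumes nothing about the data or the queries. It extends to categorical Fourier bases, to trees with continuous features and to interactions (Theorem~\ref{thm:general}). Both results rest on a data structure for Hamming distance histograms (Lemma~\ref{lem:key}). To our knowledge, this is the first one with nearly linear space and polynomially sublinear query time in every dimension $c\log N$. Its exponent has the same form as the one that \citet{alman2015} obtain for \emph{offline} nearest neighbors using fast matrix multiplication, and it builds on their polynomial. We complement these results with a faster scan for unrestricted degree (Proposition~\ref{prop:mm}) and with a reduction indicating that $\delta$ must depend on $c$ (Proposition~\ref{prop:barrier}).

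\section{Background}

This section fixes notation and recalls the closed form from which we start. Logarithms are in base two. For $z\in\{0,1\}^d$ and $J\subseteq[d]$ we write $|z|_J=\sum_{j\in J}z_j$, and $\oplus$ denotes coordinatewise addition modulo two. We work on a RAM in which the background is already stored. As in \citet{gorji2025}, arithmetic on amplitudes has unit cost. The notation $O^*$ hides factors polynomial in $d$ and $\log N$.

\subsection{Shapley values}

Let $h$ be a predictor on $n$ features, $x^*$ the explained instance, and $\D$ a list of $N$ feature vectors, possibly with repetitions. The interventional game is
\[
v(S)=\frac1N\sum_{x\in\D}h(x^*_S,x_{[n]\setminus S}),\qquad S\subseteq[n].
\]
The Shapley interaction index \citep{grabisch1999} of a nonempty set $I\subseteq[n]$ is
\begin{equation}\label{eq:shap}
\phi^h_I=\sum_{S\subseteq[n]\setminus I}\frac{|S|!\,(n-|I|-|S|)!}{(n-|I|+1)!}\sum_{U\subseteq I}(-1)^{|I\setminus U|}\,v(S\cup U).
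\end{equation}
For $I=\{i\}$ this is the Shapley value of player $i$ \citep{shapley1953}, that is, the SHAP value $\phi_i^h$. All these quantities are linear in $h$.

\subsection{Fourier representations}

For $f\in\{0,1\}^n$, let $\Psi_f(x)=(-1)^{\langle f,x\rangle}$ and $S_f=\{j:f_j=1\}$. A function $h:\{0,1\}^n\to\R$ is \emph{$k$-sparse of degree at most $d$} if $h=\sum_{f\in\mathcal F}a_f\Psi_f$ with $|\mathcal F|\le k$ and $|S_f|\le d$ for all $f\in\mathcal F$. We assume that the pairs $(S_f,a_f)$ are given.

Put $\kappa(r)=1/r$ for odd $r$ and $\kappa(r)=0$ for even $r$. The closed form of \citet{gorji2025}, which we rederive in Appendix~\ref{app:thms}, can be written as
\begin{equation}\label{eq:closed}
\phi_i^h=\frac2N\sum_{f\in\mathcal F}a_f\,f_i\,\Psi_f(x^*)\sum_{x\in\D:\;x_i\ne x_i^*}\kappa\big(|x\oplus x^*|_{S_f}\big).
\end{equation}
The inner sum depends only on how many background points lie at each distance from $x^*$. Typically a constant fraction of the points contribute to it, so we must count them without listing them.

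\section{Most of a distance histogram can be read from low-order marginals}

In this section we isolate the counting problem behind Equation~\ref{eq:closed} and solve it in sublinear time. The next section turns the solution into SHAP values.

\subsection{Histogram queries and the index}

Let $X$ be a list of $N$ points in $\{0,1\}^d$, and let $q$ be a constant. A \emph{histogram query} consists of a center $y\in\{0,1\}^d$ and sets $J_1,\dots,J_q\subseteq[d]$. Its answer is the table
\[
H(r_1,\dots,r_q)=\#\{x\in X:\ |x\oplus y|_{J_a}=r_a\text{ for all }a\in[q]\},\qquad 0\le r_1,\dots,r_q\le d.
\]
The \emph{index of order $s$} stores, for each $T\subseteq[d]$ with $|T|\le s$ and each $\pi\in\{0,1\}^T$, the list
\[
L(T,\pi)=\{x\in X:\ x_T=\pi\}
\]
together with its length. Repeated points count as distinct elements. The lengths are the marginals of $X$ of order at most $s$.

\subsection{Answering a query from the index}

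Marginals of order $s<d$ do not determine the histogram. Our key lemma shows that they determine it up to the contribution of a few points, and that the lists locate those points.

\begin{lemma}\label{lem:key}
Fix $q\ge1$. Let $b$ be an integer with $b^3\ge16d^2\ln(d+1)$ and $s:=22qb\le d$, and put $R=(2ed/s)^s$. The index of order $s$ can be built in time $O^*(NR)$. Given the index, every histogram query can be answered exactly and deterministically in time
\[
O^*\big(R+Ne^{-b^2/(4d)}\big).
\]
(Proof in Appendix~\ref{app:key})
\end{lemma}

Intuitively, the distance on a set of coordinates is close to twice the distance on a well-chosen half of it. Halving repeatedly expresses the distance through a few discrepancies, each of which usually lies in a short interval. Interpolating on these intervals gives a polynomial of degree $O(b)$ that identifies the distance for most points. This is the idea behind the probabilistic polynomials of \citet{alman2015}. The sum of such a polynomial over $X$ is a linear combination of stored marginals.

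The difficulty is to find the points on which the polynomial is wrong. Such a point has a large discrepancy, so it agrees with a known pattern on noticeably more than half of some set of coordinates. We cover all such points by subcubes whose total volume is exponentially small. The stored lengths then let us choose each halving, \emph{after seeing the query}, so that these subcubes contain few points of $X$. We read their lists and correct the sum point by point.

Taking $b$ proportional to $\log N/\log c$ gives the form that we use.

\begin{lemma}\label{lem:param}
Fix $q\ge1$ and $\eta\in(0,1/2]$. There is a constant $C$ such that the following holds for all large $N$ and all $2\le c\le(\log N)^{0.45}$, with $\delta=1/(Cc\log^2c)$. In dimension at most $c\log N$, histogram queries can be answered deterministically in time $N^{1-2\delta}(\log N)^{O(1)}$ after preprocessing in time $N^{1+\eta/2}(\log N)^{O(1)}$. Moreover, $N^\delta\ge2^{\sqrt{\log N}}$. (Proof in Appendix~\ref{app:param})
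\end{lemma}

\section{Computing SHAP values with an index of the background}

The first stage of our algorithm builds, for each frequency $f$, an index of the background restricted to $S_f$. It depends on neither the amplitudes nor the explained instance. The second stage obtains each inner sum of Equation~\ref{eq:closed} from one histogram query. This gives our main theorem.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1/2]$ there is a constant $C$ such that the following holds for all large $N$ and all $2\le c\le(\log N)^{0.4}$. Let $h:\{0,1\}^n\to\R$ be $k$-sparse of degree at most $c\log N$, and let $\D$ be any background dataset of size $N$. After deterministic preprocessing in time and space $O(kN^{1+\eta})$, the exact SHAP vector $(\phi_1^h,\dots,\phi_n^h)$ of any instance $x^*$ can be computed deterministically in time
\[
O\Big(n+k\,N^{1-1/(Cc\log^2c)}\Big).
\]
The implied constants depend only on $\eta$. (Proof in Appendix~\ref{app:thms})
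\end{theorem}

The theorem restricts only the degree. The number of features is arbitrary, and the term $O(n)$ pays for writing the output.

The method is not tied to the Walsh--Hadamard basis. Let $V\subset\mathbb C$ be a finite set. A \emph{$V$-valued product of degree at most $d$} is a function $g(x)=\prod_{j\in S}g_j(x_j)$, where $|S|\le d$ and each $g_j$ takes values in $V$ and can be evaluated in time $O(d)$. The features may have arbitrary domains.

\begin{theorem}\label{thm:general}
Fix $\eta\in(0,1/2]$, a finite set $V$ and an integer $p\ge1$. There is a constant $C$ such that the following holds for all large $N$ and all $2\le c\le(\log N)^{0.4}$. Let $h$ be a linear combination of $k$ $V$-valued products of degree at most $c\log N$, and let $|\D|=N$. After deterministic preprocessing in time $O(n+kN^{1+\eta})$, all nonzero indices $\phi_I^h$ with $1\le|I|\le p$ can be computed exactly and deterministically, for any instance, in time $O(n+kN^{1-1/(Cc\log^2c)})$. (Proof in Appendix~\ref{app:thms})
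\end{theorem}

If $V$ consists of roots of unity, this covers sparse Fourier representations over $\mathbb Z_{K_1}\times\dots\times\mathbb Z_{K_n}$ with bounded $K_j$. If $V=\{0,1\}$, it covers tree ensembles with continuous features, $k$ leaves in total and depth at most $c\log N$, because the indicator of a leaf is a product of indicators of single features.

When the degree is unrestricted we keep the factor $N$, but an elementary rearrangement of Equation~\ref{eq:closed} still improves on $\Theta(nNk)$.

\begin{proposition}\label{prop:mm}
Let $h:\{0,1\}^n\to\R$ be $k$-sparse, of any degree. Suppose that $m\times m$ matrices can be multiplied with $O(m^\omega)$ operations. Then one SHAP vector can be computed, without preprocessing, with $O\big(nNk/\min(n,N,k)^{3-\omega}\big)$ operations. If $n\le\min(N,k)^{0.17}$, then $O((Nk)^{1+\varepsilon})$ operations suffice for every $\varepsilon>0$. (Proof in Appendix~\ref{app:props})
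\end{proposition}

Finally, histograms cannot be avoided: exact SHAP values for a single basis function already determine them. Recall the Orthogonal Vectors (OV) conjecture. It states that for every $\varepsilon>0$ there is a $c$ such that no $O(N^{2-\varepsilon})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair.

\begin{proposition}\label{prop:barrier}
Suppose that exact SHAP values of the parity of $4d+1$ features, for any background of size $N$, can be computed in time $Q$ after preprocessing in time $P$. Then the histogram of Hamming distances from a query to $N$ points of $\{0,1\}^d$ can be computed in time $(d+1)Q+\poly(d,\log N)$ after preprocessing in time $P+O(Nd)$. In particular, if Theorem~\ref{thm:main} held for all constants $c$ with a positive saving in the exponent independent of $c$, even for $k=1$, then the OV conjecture would be false. (Proof in Appendix~\ref{app:props})
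\end{proposition}

\section{Comparison with existing methods}

Table~\ref{tab:compare} compares worst-case costs. Tabulation and its factorizations remain preferable for small $c$, and tabulation also wins when there are enough instances to amortize the cost $N^c$. Only the last row is subquadratic for every constant $c$. The comparison is asymptotic, and we report no experiments.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Method & Preprocessing & One instance & $N$ instances in total\\
\midrule
Scan \citep{gorji2025} & none & $nkN$ & $nkN^2$\\
Tabulation \citep{wettenstein2026} & $kN^{c}$ & $k$ & $kN^{c}$\\
Factorized table (Appendix~\ref{app:related}) & $kN^{1+\gamma c}$ & $kN^{\gamma c}$ & $kN^{1+\gamma c}$\\
Theorems~\ref{thm:main} and~\ref{thm:general} & $kN^{1+\eta}$ & $kN^{1-1/O(c\log^2c)}$ & $kN^{2-1/O(c\log^2c)}$\\
\bottomrule
\end{tabular}
\caption{Exact SHAP values for $k$ terms of degree $c\log N$, where $c\ge2$ is constant. Polylogarithmic factors and the time to write the output are omitted.}
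\label{tab:compare}
\end{table}

\section*{Conclusions}

At logarithmic degree, exact SHAP values require neither a pass over the background for each instance nor a table of size $2^d$. Low-order marginals account for all but a polynomially small fraction of the background points, and the same index finds the rest. This gives sublinear explanation time after nearly linear preprocessing, for sparse Fourier representations and for trees. Appendix~\ref{app:limits} lists limitations and open questions.

\appendix

\section{Relevant work}\label{app:related}

\subsection{Exact SHAP values with a background dataset}

Equation~\ref{eq:closed} is due to \citet{gorji2025}, who name continuous features and the groups $\mathbb Z_{K_1}\times\dots\times\mathbb Z_{K_n}$ as directions for further work. \citet{tsui2025} compute attributions from sparse Fourier representations over larger alphabets, with a uniform background. The integral formula for product games that we use follows from \citet{owen1972} and is the basis of \textsc{QuadraSHAP} \citep{mohammadi2026}. We claim no novelty for these formulas. Our subject is the sum over the background.

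For trees with $k$ leaves in total and depth $d$, \textsc{WoodelfHD} explains $M$ instances in time $O(Nk+Mkd+k2^dd^2)$. This improves on the factor $3^d$ of \citet{zern2023} and \citet{nadel2026}. One can also split the coordinates into two halves, so that each background point updates, and each query reads, $O^*(2^{d/2})$ table entries. This gives $\gamma=1/2$ in Table~\ref{tab:compare}. Depth-two circuits for Kronecker powers yield smaller constants for related sums \citep{alman2023}. For example, \citet{ye2026} counts orthogonal pairs in time $O(N\,1.2^d\log N)$, which is subquadratic for $c<3.8$. Every bound of this form helps only for bounded $c$.

\subsection{Exact search in logarithmic dimension}

For $N$ queries known in advance, \citet{alman2015} find Hamming nearest neighbors in time $N^{2-1/O(c\log^2c)}$. \citet{alman2016} derandomize this and improve the randomized bound to $N^{2-1/O(\sqrt c\log^{3/2}c)}$. Both use fast rectangular matrix multiplication across the batch. Their techniques may also yield subquadratic SHAP computation for a batch, but they do not answer a single query in sublinear time.

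Sublinear online query time is known for orthogonality, partial match and orthogonal range searching. \citet{chan2017} achieves $N^{1-1/O(c\log c)}$, and \citet{gajulapalli2026} match this deterministically for orthogonality, also by storing lists indexed by small sets of coordinates. \citet{andoni2025} obtain a trade-off for partial match of the same shape as Lemma~\ref{lem:key}. In these problems one coordinate can rule out a point. This also happens for tree leaves, but not for Fourier terms. The reduction from exact inner products to OV of \citet{chen2019} does not bridge the gap: it loses a factor $N^\varepsilon$ while enlarging $c$ exponentially in $1/\varepsilon$.

\subsection{Origins of the ingredients}

Recursive sampling combined with interpolation comes from \citet{alman2015}. Reading such a polynomial as a low-rank matrix plus a sparse one comes from \citet{alman2017}, and certifying the errors of a probabilistic polynomial by a simple circuit appears in \citet{braverman2010}. Our subcubes are a form of bit sampling \citep{indyk1998} without false negatives \citep{pagh2016}. The set families in Lemma~\ref{lem:cover} are Tur\'an systems, which \citet{ahle2017} also assembles from small blocks for similarity search. What we add is the use of such families to \emph{enumerate} the errors of the polynomial, with the polynomial chosen at query time from the marginals of the data.

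\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We store the nonempty lists in a trie keyed by strings in $\{0,1,*\}^d$, so that a list and its length are found in time $O(d)$. Each point belongs to $\sum_{j\le s}\binom dj\le(ed/s)^s$ lists. The index is therefore built in time $O^*(NR)$.

The query algorithm needs two auxiliary lemmas. The first does not involve the data.

\begin{lemma}\label{lem:cover}
Let $1\le w\le b\le m$ be integers and put $t=\lceil m/b\rceil$. In time $\poly(m)\,(8^b+2^w(b+1)^{2t})$ one can deterministically construct a family $\T$ of $w$-element subsets of $[m]$ such that
\begin{enumerate}
\item[(i)] every $U\subseteq[m]$ with $|U|\ge m/2+w+t/2$ contains a member of $\T$;
\item[(ii)] $|\T|\le(b+1)^{2t}\,2^w e^{-w^2/(2m)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider a block $B$ of size $\beta$ with $1\le\beta\le b$, and an integer $0\le v\le\beta/2$. Call a subset of $B$ \emph{large} if it has at least $\beta/2+v$ elements. A uniformly random $v$-subset of $B$ lies in a given large set with probability at least
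\[
\prod_{j=0}^{v-1}\frac{\beta/2+v-j}{\beta-j}
=2^{-v}\prod_{j=0}^{v-1}\Big(1+\frac{2v-j}{\beta-j}\Big)
\ge2^{-v}\Big(1+\frac v\beta\Big)^v
\ge2^{-v}e^{v^2/(2\beta)}=:\rho,
\]
where we used $\ln(1+u)\ge u/2$ on $[0,1]$. Since $B$ itself is large, $\rho\le1$.

Greedily pick a $v$-subset that lies in as many of the remaining large sets as possible, and discard those sets. By averaging, each step discards at least a $\rho$ fraction of them. As $2^\beta e^{-\beta}<1$, none remain after at most $\lceil\beta/\rho\rceil\le(b+1)/\rho$ steps. We obtain a family $\T(B,v)$ such that every large set contains a member and
\begin{equation}\label{eq:block}
|\T(B,v)|\le(b+1)\,2^ve^{-v^2/(2\beta)}.
\end{equation}
No subset is picked twice, so there are at most $2^\beta$ steps, each taking time $\poly(\beta)4^\beta$.

Now partition $[m]$ into nonempty blocks $B_1,\dots,B_t$ of sizes $\beta_i\le b$. For each integer vector $(v_1,\dots,v_t)$ with $0\le v_i\le\beta_i/2$ and $\sum_iv_i=w$, put into $\T$ all unions $T_1\cup\dots\cup T_t$ with $T_i\in\T(B_i,v_i)$. There are at most $(b+1)^t$ such vectors, and $\sum_iv_i^2/\beta_i\ge w^2/m$ by the Cauchy--Schwarz inequality. Multiplying the bounds in Equation~\ref{eq:block} gives (ii) and the running time.

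For (i), let $e_i=|U\cap B_i|-\lceil\beta_i/2\rceil$. Then $e_i\le\beta_i/2$ and $\sum_ie_i\ge|U|-m/2-t/2\ge w$. Hence there are integers $0\le v_i\le\max(e_i,0)$ with sum $w$. If $v_i>0$, then $|U\cap B_i|\ge\beta_i/2+v_i$, so $U\cap B_i$ contains a member of $\T(B_i,v_i)$. If $v_i=0$, the same is true because $\T(B_i,0)=\{\emptyset\}$. The union of these members belongs to $\T$ and lies in $U$.
\end{proof}

From now on $b$ is as in Lemma~\ref{lem:key}. In particular $b\le d$ and $b^3\ge d^2$, so $b^2\ge d$. Put $\epsilon=e^{-b^2/(4d)}$. The second lemma performs one halving step and lists the points on which it behaves badly.

\begin{lemma}\label{lem:halve}
Let $y\in\{0,1\}^d$, let $J\subseteq[d]$ have size $m>b$, and put $w=\lceil b\sqrt{m/d}\,\rceil$. Given the index, in time $O^*(8^b+\epsilon N)$ one can deterministically find a vector $\sigma\in\{0,1\}^d$, supported on at most $m/2$ coordinates of $J$, and a set $E$ of at most $2\epsilon N$ points of $X$, such that
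\[
\Big|\,|x\oplus y\oplus\sigma|_J-\frac m2\,\Big|<\frac{3w}2\qquad\text{for all }x\in X\setminus E.
\]
\end{lemma}

\begin{proof}
We have $1\le w\le b\le s$. Let $t=\lceil m/b\rceil$. Since $\sqrt{md}\le d\le b^2$, we have $m/b\le b\sqrt{m/d}$, and so $t\le w$. Also $t\le2d/b$. The hypothesis on $b$ and the choice of $w$ give
\[
2t\ln(b+1)\le\frac{4d\ln(d+1)}b\le\frac{b^2}{4d},\qquad\frac{w^2}{2m}\ge\frac{b^2}{2d}.
\]
Lemma~\ref{lem:cover}, applied on the ground set $J$, therefore produces a family with $|\T|\le\epsilon2^w$. It takes time $O^*(8^b)$, because $2^w(b+1)^{2t}\le2^be^{b/4}\le8^b$.

Let $\mathbf 1$ be the all-ones vector. For $\sigma$ supported in $J$, define
\[
\Phi(\sigma)=\sum_{T\in\T}\Big(\big|L(T,(y\oplus\sigma)_T)\big|+\big|L(T,(y\oplus\sigma\oplus\mathbf 1)_T)\big|\Big).
\]
If $\sigma_J$ is uniformly random, each length has expectation $N2^{-w}$. Hence $\mathbb E\,\Phi\le2\epsilon N$. When some bits of $\sigma$ are fixed, the conditional expectation of each length is an average of at most $2^w$ stored lengths. The conditional expectation of $\Phi$ can thus be computed in time $O^*(2^w|\T|)\le O^*(4^b)$. Fixing the bits one at a time without increasing it, we find $\sigma$ with $\Phi(\sigma)\le2\epsilon N$. Complementing $\sigma$ within $J$ leaves $\Phi$ unchanged, so we may assume that $\sigma$ has at most $m/2$ ones.

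Let $E$ be the union of the lists that occur in $\Phi(\sigma)$. It has at most $2\epsilon N$ elements and is obtained in time $O^*(|\T|+\epsilon N)$. Consider $x\in X$ and put $z=x\oplus y\oplus\sigma$. If $|z|_J\ge m/2+3w/2$, then $|z|_J\ge m/2+w+t/2$, so $z$ is all ones on some $T\in\T$ by Lemma~\ref{lem:cover}(i). This means that $x\in L(T,(y\oplus\sigma\oplus\mathbf 1)_T)$. If $|z|_J\le m/2-3w/2$, the same argument applied to the zeros of $z$ in $J$ gives $x\in L(T,(y\oplus\sigma)_T)$ for some $T\in\T$. In both cases $x\in E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $(y,J_1,\dots,J_q)$ be the query. Steps 1 and 2 are carried out separately for each of the $q$ sets, which we denote by $J$.

\emph{Step 1: decomposing the distance.}
Put $J^0=J$ and write $m_\ell=|J^\ell|$. While $m_\ell>b$, apply Lemma~\ref{lem:halve} to $y$ and $J^\ell$, obtaining $w_\ell$, $\sigma^\ell$ and $E_\ell$, and let $J^{\ell+1}$ be the support of $\sigma^\ell$. Then $m_\ell\le d2^{-\ell}$, so the process stops at a level $\lambda\le1+\log d$ with $m_\lambda\le b$. Set $\sigma^\lambda=0$ and $m_{\lambda+1}=0$, and define
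\[
u_\ell(x)=|x\oplus y\oplus\sigma^\ell|_{J^\ell},\qquad0\le\ell\le\lambda.
\]
Each $u_\ell$ is a sum of terms $x_j$ or $1-x_j$, and hence an affine function of $x$ over the reals. For $\ell<\lambda$, adding $\sigma^\ell$ flips exactly the coordinates in $J^{\ell+1}$, so
\[
u_\ell(x)=|x\oplus y|_{J^\ell}+m_{\ell+1}-2\,|x\oplus y|_{J^{\ell+1}}.
\]
Multiplying by $2^\ell$ and telescoping, we get, for every $x\in\{0,1\}^d$,
\begin{equation}\label{eq:telescope}
|x\oplus y|_J=\sum_{\ell=0}^\lambda2^\ell\big(u_\ell(x)-m_{\ell+1}\big).
\end{equation}

\emph{Step 2: interpolating.}
For $\ell<\lambda$, let $W_\ell$ be the set of integers $v\in[0,m_\ell]$ with $|v-m_\ell/2|<3w_\ell/2$. Let $W_\lambda=\{0,\dots,m_\lambda\}$. These are nonempty intervals of integers. Put $E_J=\bigcup_{\ell<\lambda}E_\ell$. By Lemma~\ref{lem:halve}, every $x\in X\setminus E_J$ has $u_\ell(x)\in W_\ell$ for all $\ell$.

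For $\ell<\lambda$ we have $b\sqrt{m_\ell/d}\ge b/\sqrt d\ge1$, so $|W_\ell|\le3w_\ell\le6b\sqrt{m_\ell/d}\le6b\,2^{-\ell/2}$. Therefore
\begin{equation}\label{eq:degree}
\sum_{\ell=0}^\lambda(|W_\ell|-1)\le\frac{6b}{1-2^{-1/2}}+b\le22b.
\end{equation}
For $v\in W_\ell$, let $\Lambda_{\ell,v}(u)=\prod_{v'\in W_\ell\setminus\{v\}}\frac{u-v'}{v-v'}$ be the Lagrange polynomial. With a formal variable $\xi$, define
\[
G_J(x;\xi)=\prod_{\ell=0}^\lambda\ \sum_{v\in W_\ell}\Lambda_{\ell,v}\big(u_\ell(x)\big)\,\xi^{\,2^\ell(v-m_{\ell+1})}.
\]
This is a Laurent polynomial in $\xi$ whose coefficients are polynomials in $x$. It has three properties.
\begin{enumerate}
\item[(a)] Its total degree in $x$ is at most $22b$, by Equation~\ref{eq:degree}.
\item[(b)] For $x\in X\setminus E_J$, we have $G_J(x;\xi)=\xi^{|x\oplus y|_J}$. Indeed, only the term $v=u_\ell(x)$ survives in the $\ell$-th factor, with coefficient one, and Equation~\ref{eq:telescope} applies.
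\item[(c)] At any $x\in\{0,1\}^d$, all its coefficients can be computed in time $\poly(d)$, and they are integers with $\poly(d)$ bits. Indeed, there are $O(\log d)$ factors, and the exponents in each have absolute value at most $2^\ell m_\ell\le d$. If $W_\ell=\{v_0,\dots,v_1\}$, then $\Lambda_{\ell,v}(u)=\binom{u-v_0}{v-v_0}\binom{v_1-u}{v_1-v}$ in terms of generalized binomial coefficients. For $u\in\{0,\dots,d\}$ this is an integer of absolute value at most $d^d$.
\end{enumerate}

\emph{Step 3: summing the polynomial.}
Let $G(x)=\prod_{a=1}^qG_{J_a}(x;\xi_a)$. Since $q$ is constant, $G$ can be evaluated at any point of the cube in time $\poly(d)$ by (c). By (a), it agrees on the cube with a multilinear polynomial $\sum_{|T|\le s}\Gamma_T\prod_{j\in T}x_j$, whose coefficients are Laurent polynomials in $\xi_1,\dots,\xi_q$. Let $\mathbf 1_U$ be the indicator vector of $U$. M\"obius inversion and the definition of the index give
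\[
\Gamma_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,G(\mathbf 1_U),
\qquad
\sum_{x\in X}G(x)=\sum_{|T|\le s}\Gamma_T\,\big|L(T,(1,\dots,1))\big|.
\]
Thus $\sum_{x\in X}G(x)$ is computed from at most $2^s(ed/s)^s=R$ evaluations of $G$, in time $O^*(R)$.

\emph{Step 4: correcting the sum.}
Let $E=\bigcup_aE_{J_a}$, where we sort by position in $X$ so that each element is listed once. Then $|E|=O(\epsilon N\log d)$. Put $M(x)=\prod_a\xi_a^{|x\oplus y|_{J_a}}$. By (b), $G(x)=M(x)$ on $X\setminus E$, and hence
\[
\sum_{x\in X}M(x)=\sum_{x\in X}G(x)+\sum_{x\in E}\big(M(x)-G(x)\big).
\]
The coefficient of $\xi_1^{r_1}\cdots\xi_q^{r_q}$ on the left is $H(r_1,\dots,r_q)$. The last sum is evaluated term by term in time $O^*(\epsilon N)$. Step 1 makes $O(\log d)$ calls to Lemma~\ref{lem:halve}, and $8^b\le2^s\le R$. The total time is $O^*(R+\epsilon N)$, and all numbers involved have $\poly(d,\log N)$ bits.
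\end{proof}

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

\begin{proof}
Pad the points and the centers with zeros so that $d=\lfloor c\log N\rfloor$. Choose a constant $\theta\in(0,1/2]$ with $\theta\,(2+\log(2e/\theta))\le\eta/2$, and set
\[
s_0=\frac{\theta\log N}{\log c},\qquad b=\Big\lfloor\frac{s_0}{22q}\Big\rfloor,\qquad s=22qb\le s_0\le d.
\]
The following estimates hold for large $N$, uniformly in $c$. We have $b\ge s_0/(44q)$, so $b^3=\Omega((\log N/\log\log N)^3)$, whereas $d^2\ln(d+1)=O((\log N)^{2.9}\log\log N)$. Hence Lemma~\ref{lem:key} applies.

The function $u\mapsto u\log(2ed/u)$ is increasing on $(0,2d]$. Using $\log c\ge1$ and $\log\log c\le\log c$, we get
\[
\log R\le s_0\log\frac{2ec\log c}\theta\le\theta\Big(2+\log\frac{2e}\theta\Big)\log N\le\frac\eta2\log N.
\]
This proves the preprocessing bound. With $C=8(44q/\theta)^2$,
\[
\frac{b^2}{4d}\ge\frac{\theta^2\log N}{4(44q)^2\,c\log^2c}=2\delta\log N,
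\]
so $Ne^{-b^2/(4d)}\le N^{1-2\delta}$. Also $R\le N^{1/4}\le N^{1-2\delta}$, which proves the query bound. Finally, $\delta\log N=\Omega((\log N)^{0.55}/(\log\log N)^2)$, which exceeds $\sqrt{\log N}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:thms}

We first recall the formula for a product $g(x)=\prod_{j\in S}g_j(x_j)$. Set $g_j=1$ for $j\notin S$, and fix a background point $x$. For a coalition $A\subseteq[n]\setminus I$, the contribution of $x$ to the inner sum of Equation~\ref{eq:shap} is $1/N$ times
\[
\prod_{i\in I}\big(g_i(x_i^*)-g_i(x_i)\big)\prod_{j\in A}g_j(x_j^*)\prod_{j\notin A\cup I}g_j(x_j).
\]
The weight of $A$ equals the beta integral $\int_0^1\tau^{|A|}(1-\tau)^{n-|I|-|A|}\,d\tau$. Summing over $A$ and $x$ shows that $\phi_I^g=0$ unless $I\subseteq S$, in which case
\begin{equation}\label{eq:product}
\phi_I^g=\frac1N\sum_{x\in\D}\ \prod_{i\in I}\big(g_i(x_i^*)-g_i(x_i)\big)\int_0^1\prod_{j\in S\setminus I}\big(\tau g_j(x_j^*)+(1-\tau)g_j(x_j)\big)\,d\tau.
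\end{equation}
Take $g=\Psi_f$ and $I=\{i\}\subseteq S_f$. The summand vanishes if $x_i=x_i^*$. Otherwise, with $r=|x\oplus x^*|_{S_f}$, it equals $2\Psi_f(x^*)\int_0^1(2\tau-1)^{r-1}d\tau=2\Psi_f(x^*)\kappa(r)$. By linearity this gives Equation~\ref{eq:closed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $f\in\mathcal F$, apply Lemma~\ref{lem:param} with $q=2$ to the list $(x_{S_f})_{x\in\D}$. This takes time and space $kN^{1+\eta/2}(\log N)^{O(1)}=O(kN^{1+\eta})$.

Given $x^*$, initialize the output to zero. For each $f\in\mathcal F$ and each $i\in S_f$, make the histogram query with center $x^*_{S_f}$, $J_1=\{i\}$ and $J_2=S_f$. Then add
\[
\frac2N\,a_f\,\Psi_f(x^*)\sum_{r\text{ odd}}\frac{H(1,r)}r
\]
to the $i$-th output. By Equation~\ref{eq:closed}, the result is the exact SHAP vector. There are at most $kc\log N$ queries, so the time is $O(n)+kN^{1-2\delta}(\log N)^{O(1)}$. Since $N^\delta\ge2^{\sqrt{\log N}}$, this is $O(n+kN^{1-\delta})$.
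\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K=|V|$, and consider one product $g$ with feature set $S$. Encode each $x\in\D$ as $\tilde x\in\{0,1\}^{S\times V}$, where $\tilde x_{(j,\beta)}=1$ exactly when $g_j(x_j)=\beta$. The dimension is at most $Kc\log N$, and $Kc\le(\log N)^{0.45}$ for large $N$. Apply Lemma~\ref{lem:param} to the encoded points with $q=2K^2$ and with $Kc$ in place of $c$. The resulting $\delta$ is $\Omega(1/(c\log^2c))$, because $K$ is fixed.

Given $x^*$ and a set $I\subseteq S$ with $1\le|I|\le p$, make the histogram query with center $0$ and the $2K^2$ sets
\[
J_{B,\alpha,\beta}=\{(j,\beta):\ j\in B,\ g_j(x_j^*)=\alpha\},\qquad B\in\{I,\,S\setminus I\},\quad\alpha,\beta\in V.
\]
The weight $r_{B,\alpha,\beta}$ of $\tilde x$ on this set is the number of $j\in B$ with $g_j(x_j^*)=\alpha$ and $g_j(x_j)=\beta$. With the convention $0^0=1$, the summand of $x$ in Equation~\ref{eq:product} is therefore
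\[
\prod_{\alpha,\beta}(\alpha-\beta)^{r_{I,\alpha,\beta}}\int_0^1\prod_{\alpha,\beta}\big(\tau\alpha+(1-\tau)\beta\big)^{r_{S\setminus I,\alpha,\beta}}\,d\tau.
\]
It depends only on the histogram cell of $x$, and it is computed with $\poly(|S|)$ operations by expanding the integrand. There are $(\log N)^{O(1)}$ cells. Weighting them by their counts gives $\phi_I^g$.

Each product has $(\log N)^{O(1)}$ relevant sets $I$. During preprocessing, we radix sort these sets over all products, in time $O(n)+k(\log N)^{O(1)}$, and give equal sets the same output location. At query time we add up the contributions with their coefficients. The polylogarithmic factors are absorbed as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of the propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:mm}]
Let $F\in\{0,1\}^{k\times n}$ have the frequencies as rows, and let $Z\in\{0,1\}^{N\times n}$ have rows $x\oplus x^*$ for $x\in\D$. Then $(FZ^\top)_{f,x}=|x\oplus x^*|_{S_f}$. Define the $k\times N$ matrix $Y$ by $Y_{f,x}=a_f\Psi_f(x^*)\,\kappa\big((FZ^\top)_{f,x}\big)$. Equation~\ref{eq:closed} becomes
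\[
\phi_i^h=\frac2N\sum_fF_{f,i}\,(YZ)_{f,i}.
\]
Apart from the products $FZ^\top$ and $YZ$, this takes $O(kn+Nn+kN)$ operations. With $\mu=\min(n,N,k)$, each product splits into $O(nNk/\mu^3)$ products of $\mu\times\mu$ matrices. Since $\omega\ge2$, the first bound follows.

For the second bound, let $m=\min(N,k)$. The two products split into $O(Nk/m^2)$ products of shapes $m\times n\times m$ and $m\times m\times n$. \citet{coppersmith1982} shows that matrix multiplication of shape $m\times m^{0.17}\times m$ has exponent two, and the exponent is invariant under permuting the three dimensions. Each product therefore takes $O(m^{2+\varepsilon})$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Map each stored point $x\in\{0,1\}^d$ to the background point $(0,x,x,0^{2d})$. Given a query $y$, explain the instances
\[
y^{(t)}=(1,y,y,1^{2t},0^{2d-2t}),\qquad t=0,\dots,d.
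\]
Each has odd weight and differs from every background point in the first coordinate. If $x$ is at distance $r$ from $y$, then its image is at distance $2r+2t+1$ from $y^{(t)}$. By Equation~\ref{eq:closed}, the first SHAP value of $y^{(t)}$ is
\[
-\frac2N\sum_{r=0}^d\frac{H(r)}{2r+2t+1},
\]
where $H(r)$ is the number of stored points at distance $r$ from $y$. The matrix $\big(1/(2r+2t+1)\big)_{0\le t,r\le d}$ is a Cauchy matrix and hence invertible. Solving the linear system over the rationals recovers $H$ in time $\poly(d,\log N)$.

For the last claim, take an OV instance in dimension $d_0=O(\log N)$. Encode the bits of the first list by $0\mapsto000$, $1\mapsto110$, and those of the second by $0\mapsto100$, $1\mapsto001$. The encodings of $x$ and $y$ are at distance $d_0+2\langle x,y\rangle$. Thus $y$ is orthogonal to a vector of the first list exactly when $H(d_0)>0$. Suppose that $P=O(N^{3/2})$ and $Q=O(N^{1-\delta})$ for all constants $c$, with a single $\delta\in(0,1/2]$. Then $N$ histogram queries solve OV in time $N^{2-\delta}(\log N)^{O(1)}$ in every dimension $O(\log N)$, contradicting the conjecture.
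\end{proof}

\section{Limitations \& Future Work}\label{app:limits}

\subsection{Constants and approximation}

The constant $C$ in our proof is large, and we do not claim a speedup at present dataset sizes. Our results also take the representation of $h$ as given. If it approximates a black-box model, the output is exact for the approximation.

\subsection{The dependence on the degree}

The saving is polynomial in $N$ for constant $c$ and larger than any polylogarithmic factor up to $c=(\log N)^{0.4}$. For unrestricted degree we have only Proposition~\ref{prop:mm}. We do not know whether $1/(c\log^2c)$ is the right order of the saving, and Proposition~\ref{prop:barrier} shows that any improvement would carry over to exact Hamming range counting. That reduction is unconditional, but reading it as a lower bound requires the OV conjecture. To our knowledge the conjecture is open, although the refutation of the Exponential Time Hypothesis \citep{openai2026} has removed its usual justification through satisfiability.

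\end{document}
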